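# Limits of the double inertial fixed point algorithm for ℓ₁-regularized data classification problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Krasnosel'skii-Mann iteration with double inertial steps is known to converge when its relaxation parameter $\alpha$ is below a constant multiple of $(1-\delta)^2$, where $\delta<1$ is the smaller inertial parameter. We determine for which convex losses with Lipschitz derivative this order is needed when the iteration is applied to the proximal gradient mapping of an $\ell_1$-regularized problem, with step size $\gamma\leqslant\kappa/L$ for a fixed $\kappa<1$. For quadratic losses the restriction can be removed. For every other loss we construct one problem with two features on which the order cannot be improved: in a range of parameters beyond it, some initial points generate a bounded sequence that stays away from the solutions. The construction covers logistic regression. For every loss, convergence returns when $\gamma L\leqslant\alpha<1$, and for non-quadratic losses the bound $\gamma L$ is optimal up to a constant factor.

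**Keywords:** Fixed point, double inertial steps, proximal gradient mapping, logistic regression, counterexample.

**2020 MSC:** 47H09, 47J25, 65K05, 90C25.

## 1. Introduction

Let $H$ be a real Hilbert space and let $T:H\to H$ be *nonexpansive*, that is, $\|Tx-Ty\|\leqslant\|x-y\|$ for all $x,y\in H$. Suppose that its fixed point set $F(T)$ is nonempty. The *Krasnosel'skii-Mann iteration* $x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n$ is the basic method for approximating a point of $F(T)$.

Following Alvarez and Attouch [2], Maingé [16] added an inertial step to this method. Dong et al. [11] used two different inertial steps:

$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=x_n+\delta_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\alpha_n)y_n+\alpha_nTz_n,\quad n\geqslant1.\end{cases}\tag{1.1}$$

Izuchukwu and Shehu [13] treated the case $\theta_n=1$. Recently, Sunthrayuth et al. [19, Theorem 4.5] proved weak convergence of (1.1), for all $x_0,x_1\in H$, under conditions equivalent to the following:

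(C1) $\{\theta_n\}$, $\{\delta_n\}$, $\{\alpha_n\}$ are nondecreasing, $0\leqslant\delta_n\leqslant\theta_n\leqslant1$, and $\alpha_1>0$;

(C2) the limits $\alpha$ and $\delta$ of $\{\alpha_n\}$ and $\{\delta_n\}$ satisfy $\alpha<\dfrac{(1-\delta)^2}{2+(1-\delta)^2}$.

Thus $\delta$ may be close to $1$, but then $\alpha$ must be very small. Cortild and Peypouquet [9] obtained a condition which, for constant parameters, reads

$$(\theta-\delta)(1+\delta+\theta)\alpha^2+(1-\delta+2\delta^2)\alpha<(1-\delta)^2.$$

For $\theta\geqslant\delta$ it also forces $\alpha=O((1-\delta)^2)$. Their computations with plane rotations indicate that it is nearly tight for general nonexpansive mappings.

The mappings used for data classification are much more special. By a *loss* we mean a convex function $\ell:\mathbb R\to\mathbb R$ with Lipschitz derivative. We call it *quadratic* if it is a polynomial of degree at most two. Given data $F_j\in\mathbb R^d$, $G_j\in\mathbb R$, and $\lambda>0$, consider

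$$\min_{x\in\mathbb R^d}\ f(x)+g(x),\qquad f(x)=\sum_{j=1}^m\ell(\langle F_j,x\rangle-G_j),\quad g(x)=\lambda\|x\|_1.\tag{1.2}$$

Let $L$ be the least Lipschitz constant of $\nabla f$. The solutions of (1.2) are the fixed points of

$$T=\operatorname{prox}_{\gamma g}(I-\gamma\nabla f).\tag{1.3}$$

The classifiers in [19] are trained by (1.1) with this mapping, $\ell(t)=t^2/2$, and $\gamma=0.99/L$.

One might expect (C2) to be superfluous for (1.3). If $\alpha_n=1$ and $\gamma\leqslant1/L$, then $\sup_n\theta_n<1$ suffices for convergence [14]. If $f=0$ and $\theta_n=\delta_n$, then relaxation is compatible with inertial parameters tending to $1$ [4]. The known cycles of the heavy-ball method on smooth convex functions [12, 15] do not decide the question either (see Remark 4.4).

We show that the answer depends on the loss. Let $\gamma L\leqslant\kappa<1$. For constant parameters with $0\leqslant\delta\leqslant\theta\leqslant1$, $\delta<1$, and $0<\alpha<1$, our results are as follows.

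1. If $\ell$ is quadratic, or if $\alpha\geqslant\gamma L$, then (1.1) converges on every solvable problem (1.2).
2. If $\ell$ is not quadratic, there are one solvable problem (1.2) with $d=2$ and a constant $c>0$, depending only on $\ell$ and $\kappa$, such that (1.1) fails to converge from some initial points whenever
$$\frac{(1-\delta)^2}{c(\gamma L)^3}\leqslant\alpha\leqslant c\gamma L.\tag{1.4}$$

Both results are proved for variable parameters. For the logistic loss, the problem in the second result is an ordinary $\ell_1$-regularized logistic regression. To our knowledge, the necessity of the order $(1-\delta)^2$ for such problems has not been shown before.

Section 2 collects the tools, and Section 3 explains the mechanism of the counterexample. The two theorems are proved in Section 4 and applied in Section 5.

## 2. Preliminaries

For $x,y\in H$ and $t\in\mathbb R$ we have

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.1}$$

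**Lemma 2.1** ([1]). *Let $\varphi_n,e_n\geqslant0$, $\sum e_n<\infty$, and $0\leqslant a_n\leqslant\bar a<1$. If $\varphi_{n+1}\leqslant\varphi_n+a_n(\varphi_n-\varphi_{n-1})+e_n$ for all $n\geqslant1$, then $\{\varphi_n\}$ converges.*

The next statement combines the demiclosedness principle with Opial's lemma.

**Lemma 2.2** ([5, 17]). *Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$. If $x_n-Tx_n\to0$ and $\lim_n\|x_n-x^*\|$ exists for every $x^*\in F(T)$, then $\{x_n\}$ converges weakly to a point of $F(T)$.*

**Lemma 2.3.** *Let $f:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $g$ be proper, convex and lower semicontinuous. Put $\Psi=f+g$, and define $T$ by (1.3), where $\gamma>0$ and $\gamma L<1$. Then $T$ is nonexpansive, $F(T)=\operatorname{argmin}\Psi$, and*

$$\gamma\Psi(Tz)\leqslant\gamma\Psi(w)+\langle z-Tz,Tz-w\rangle+\frac\chi2\|z-Tz\|^2,\quad\forall z,w\in H,\tag{2.2}$$

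*with $\chi=\gamma L$. If $f$ is quadratic with Hessian $Q$, then (2.2) holds with $\chi=0$ in the equivalent inner product $\langle(I-\gamma Q)\,\cdot,\cdot\rangle$.*

*Proof.* The first part is standard; see [5] and [6, Lemma 2.3]. For the second, add $\gamma\nabla f(Tz)$ to the inclusion $z-Tz-\gamma\nabla f(z)\in\gamma\partial g(Tz)$. This gives $(I-\gamma Q)(z-Tz)\in\gamma\partial\Psi(Tz)$. □

This change of inner product goes back to the surrogate functionals of [10]. We also need a standard consequence of Brouwer's fixed point theorem.

**Lemma 2.4.** *A continuous mapping $R:\mathbb R^d\to\mathbb R^d$ with $\langle Rv,v\rangle/\|v\|\to\infty$ as $\|v\|\to\infty$ is surjective.*

## 3. Motivation from dynamical systems

Put $a_n:=(1-\alpha_n)\delta_n+\alpha_n\theta_n$. Then (1.1) is equivalent to

$$x_{n+1}-x_n=a_n(x_n-x_{n-1})-\alpha_n(z_n-Tz_n).\tag{3.1}$$

The rest of this section is informal and is not used in the proofs.

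For constant parameters, set $h=\sqrt{\alpha\gamma}$ and $\nu=(1-a)/h$. Then (3.1) is a discretization, with time step $h$, of

$$\ddot x+\nu\dot x+\gamma^{-1}(x-Tx)=0.$$

Such systems are known to converge when the damping $\nu$ is large enough [3, 7]. Violating (C2) by a large factor corresponds to small damping.

For $g=\lambda\|\cdot\|_1$, the $i$-th component of $\gamma^{-1}(x-Tx)$ is $\partial_if(x)+\lambda\sigma_i(x)$. Here $\sigma_i(x)$ is the truncation of $(x^{(i)}-\gamma\partial_if(x))/(\gamma\lambda)$ to $[-1,1]$. So the force due to the penalty changes sign on the surface $x^{(i)}=\gamma\partial_if(x)$, instead of on the hyperplane $x^{(i)}=0$. A trajectory that meets the surface after the hyperplane is braked late and gains energy.

For quadratic $f$ these gains cannot accumulate, because the force is a gradient in the inner product of Lemma 2.3. For any other loss, we choose the data so that $f$ is locally a small perturbation of $\frac12\|x\|^2$ in the plane, with two properties. First, the nearly circular orbits gain energy when they are small and lose energy when they are large. Second, they are of saddle type, so that some trajectory stays near them in spite of damping and discretization.

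The proof combines first-order averaging, in the usual variables for the $1{:}1$ resonance [18], with a shooting argument in the spirit of Ważewski [20].

## 4. Main result

We work under the following assumptions.

(A1) $f$ and $g$ are as in Lemma 2.3, and $\Psi=f+g$ has a minimizer.

(A2) $\gamma>0$ and $\gamma L<1$.

(A3) $\theta_n,\delta_n\in[0,1]$ and $\alpha_n\in(0,1]$ for all $n\geqslant1$.

**Algorithm 4.1.** Choose $x_0,x_1\in H$ and compute $\{x_n\}$ by (1.1), with $T=\operatorname{prox}_{\gamma g}(I-\gamma\nabla f)$.

We begin with convergence. Write

$$v_n=x_n-x_{n-1},\qquad w_n=Tz_n,\qquad\beta_n=1-\alpha_n,\qquad\rho_n=\beta_n\delta_n^2+\alpha_n\theta_n^2.$$

**Lemma 4.2.** *Assume (A1)-(A3), and use an inner product in which (2.2) holds with constant $\chi$. Define*

$$\Theta_n:=\gamma\Psi(w_n)+\frac1{2\alpha_n}\|v_{n+1}\|^2+\frac{\beta_n}2\|y_n-w_n\|^2.$$

*Then, for $n\geqslant2$,*

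$$\Theta_n\leqslant\Theta_{n-1}-\frac12\Big(\frac1{\alpha_{n-1}}-\frac{\rho_n}{\alpha_n}\Big)\|v_n\|^2-\frac{\alpha_{n-1}-\chi}2\|z_n-w_n\|^2.$$

*Proof.* Since $v_{n+1}=\beta_n(y_n-x_n)+\alpha_n(w_n-x_n)$, identity (2.1) gives

$$\Theta_n=\gamma\Psi(w_n)+\frac12\|w_n-x_n\|^2+\frac{\beta_n\delta_n^2}{2\alpha_n}\|v_n\|^2.\tag{4.1}$$

Let $r_n=z_n-w_n$. From $r_n+(w_n-x_n)=\theta_nv_n$ and $x_n-w_{n-1}=\beta_{n-1}(y_{n-1}-w_{n-1})$ we obtain

$$\begin{aligned}2\langle r_n,w_n-x_n\rangle&=\theta_n^2\|v_n\|^2-\|r_n\|^2-\|w_n-x_n\|^2,\\ 2\langle r_n,x_n-w_{n-1}\rangle&\leqslant\beta_{n-1}\|r_n\|^2+\beta_{n-1}\|y_{n-1}-w_{n-1}\|^2.\end{aligned}$$

Inserting these into (2.2), with $z=z_n$ and $w=w_{n-1}$, yields

$$\gamma\Psi(w_n)+\frac12\|w_n-x_n\|^2\leqslant\Theta_{n-1}+\frac12\Big(\theta_n^2-\frac1{\alpha_{n-1}}\Big)\|v_n\|^2-\frac{\alpha_{n-1}-\chi}2\|r_n\|^2.$$

The claim follows from (4.1). □

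**Theorem 4.3.** *Assume (A1)-(A3), let $\{\alpha_n\}$ be nondecreasing, and let $\sup_n\rho_n<1$. If $f$ is quadratic, or if $\alpha_1\geqslant\gamma L$, then every sequence generated by Algorithm 4.1 converges weakly to a minimizer of $\Psi$.*

*Proof.* Let $\rho=\sup_n\rho_n$. In both cases Lemma 4.2 applies, in an equivalent norm, with $\chi\leqslant\alpha_1$. Hence

$$\Theta_n\leqslant\Theta_{n-1}-\frac{1-\rho}2\|v_n\|^2.$$

Since $\Theta_n\geqslant\gamma\min\Psi$, we get $\sum\|v_n\|^2<\infty$.

Now return to the original norm. By (3.1), $z_n-Tz_n\to0$. Since $z_n-x_n\to0$, also $x_n-Tx_n\to0$. Let $x^*\in F(T)$ and $\varphi_n=\|x_n-x^*\|^2$. By (2.1),

$$\varphi_{n+1}\leqslant\beta_n\|y_n-x^*\|^2+\alpha_n\|z_n-x^*\|^2\leqslant\varphi_n+a_n(\varphi_n-\varphi_{n-1})+2\|v_n\|^2.$$

Convexity of the square gives $a_n\leqslant\sqrt\rho<1$. Lemmas 2.1 and 2.2 finish the proof. □

**Remark 4.4.**

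(1) The condition $\sup_n\rho_n<1$ holds whenever $\sup_n\delta_n<1$ and $\sup_n\alpha_n<1$. The inertial parameters need not be monotone or ordered. For the problem solved in [19] one may take $\theta_n=1$, $\delta_n=0.99$, and $\alpha_n=1/2$, whereas (C2) would require $\alpha<5\cdot10^{-5}$.

(2) If $g=0$, then $T=I-\gamma\nabla f$ is a nonexpansive gradient of a convex function. By Moreau's theorem it is a proximal mapping (see [5]), so Theorem 4.3 applies with smooth part zero. A counterexample therefore needs both a non-quadratic $f$ and a nonzero $g$.

We turn to the counterexample. Identify $\mathbb R^2$ with $\mathbb C$, regard gradients as complex numbers, and let $B=\{x:|x|\leqslant5\}$. For $p\in C^3(B)$ put

$$p_e(x)=\tfrac12\big(p(x)+p(-x)\big),\qquad k(y)=\operatorname{Re}\nabla p(iy)\quad(-5\leqslant y\leqslant5).$$

We call $p$ *admissible* if

(P1) $|\nabla p_e(x)+\bar x^3|<1/100$ on $B$;

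(P2) $k(y)-k(-y)$ is negative on $[1/2,3/2]$ and positive on $[5/2,7/2]$.

Since $k(y)-k(-y)=2\operatorname{Re}\nabla p_e(iy)$, both conditions involve only $\nabla p_e$, and both persist under small uniform changes of $\nabla p_e$. The even polynomial

$$p_0(x)=-\tfrac14\operatorname{Re}x^4+10^{-5}\,\xi(\eta^3-4\eta),\qquad x=\xi+i\eta,$$

is admissible. Indeed, its first term has gradient $-\bar x^3$, the gradient of $\xi(\eta^3-4\eta)$ has modulus at most $460$ on $B$, and $k(y)=10^{-5}y(y^2-4)$.

We call a loss *regular* if $\ell\in C^4(\mathbb R)$, $\ell'(0)\neq0$, and $\ell''(0)>0$.

**Lemma 4.5.** *Let $\ell$ be a non-quadratic loss. There exist $M\geqslant7$ and an admissible $p$ such that, for every sufficiently small $\varepsilon>0$, some finite sum*

$$f(x)=\sum_j\omega_j\,\ell(\langle F_j,x+iM\rangle-G_j)\tag{4.2}$$

*with positive rational weights $\omega_j$ satisfies*

$$|\nabla f(x)-x-\varepsilon\nabla p(x)|<\varepsilon^2,\quad\forall x\in B.\tag{4.3}$$

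*If $\ell$ is regular, one can take all $G_j=0$.*

*Proof.* Let $\mathcal C_M$ be the closure in $C^1(B)$ of the sums (4.2) plus constants, where we allow only $G_j=0$ if $\ell$ is regular. This is a closed convex cone.

If $\ell$ is regular, put $\tilde\ell=\ell$. Otherwise let $\tilde\ell$ be the convolution of $\ell$ with a smooth, compactly supported probability density. Pointwise limits of quadratic functions are quadratic, so the density can be chosen to make $\tilde\ell$ non-quadratic. In this second case, Riemann sums show that $\tilde\ell(\langle v,x\rangle+b)\in\mathcal C_M$ for all $v$ and $b$.

*Step 1. $\mathcal C_M$ contains all positive semidefinite quadratic forms.* As $r\downarrow0$,

$$r^{-2}\big[\tilde\ell(b+rt)+\tilde\ell(b-rt)-2\tilde\ell(b)\big]\to\tilde\ell''(b)t^2$$

in $C^1$ on bounded sets. If $\ell$ is not regular, take $t=\langle v,x\rangle$ and $b$ with $\tilde\ell''(b)>0$.

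If $\ell$ is regular, take $b=0$ and $t=\langle v,x+iM\rangle$. Then we also have $r^{-1}[\ell(rt)-\ell(0)]\to\ell'(0)t$, so $\mathcal C_M$ contains all affine functions. In either case $\langle v,x\rangle^2\in\mathcal C_M$ for every $v$.

*Step 2. Construction of $p$.* The function $\tilde\ell''$ is bounded and nonconstant on $\mathbb R$, so it is neither convex nor concave. Hence $\tilde\ell^{(4)}$ takes both signs, and by continuity it does so at nonzero points.

Let $e_j=j+i$ for $j=0,\dots,4$. By the Vandermonde determinant, the quartic part of $p_0$ can be written as $\sum_jd_j\langle e_j,x\rangle^4$. Choose $b_j\neq0$ with $\tilde\ell^{(4)}(b_j)\neq0$ and $d_j/\tilde\ell^{(4)}(b_j)\geqslant0$. Then

$$R_M(x):=\sum_{j=0}^4\frac{24\,d_jM^4}{b_j^4\,\tilde\ell^{(4)}(b_j)}\ \tilde\ell\Big(\frac{b_j}M\langle e_j,x+iM\rangle\Big)$$

belongs to $\mathcal C_M$. The argument of $\tilde\ell$ equals $b_j+b_j\langle e_j,x\rangle/M$. By Taylor's formula, the even part of $R_M$ is

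$$R_M(0)+q_M(x)+\sum_jd_j\langle e_j,x\rangle^4+o(1)\quad\text{in }C^1(B)\text{ as }M\to\infty,$$

where $q_M$ is a quadratic form. Put $p=R_M-q_M-4\cdot10^{-5}\xi\eta$. Then $\nabla p_e\to\nabla p_0$ uniformly on $B$. Fix $M\geqslant7$ so large that $p$ is admissible.

*Step 3. Conclusion.* By Step 1, $p+\frac D2|x|^2\in\mathcal C_M$ for some $D>0$. For $0<\varepsilon\leqslant1/D$ it follows that

$$\tfrac12|x|^2+\varepsilon p=\tfrac{1-\varepsilon D}2|x|^2+\varepsilon\big(p+\tfrac D2|x|^2\big)\in\mathcal C_M.$$

This gives (4.3). □

The next two lemmas share the following setting. Fix an admissible $p$ and $\bar\gamma\in(0,1)$. **All constants in $O(\cdot)$, and the meaning of "$\varepsilon$ small", depend only on $p$ and $\bar\gamma$.** Let $f$ be convex with $L$-Lipschitz gradient and satisfy (4.3). Let $M\geqslant7$, $0<\gamma\leqslant\bar\gamma$, $\alpha>0$, and

$$g(x)=\lambda\|x+iM\|_1,\quad\lambda=\varepsilon^2,\quad\tau=\frac{\gamma\varepsilon}{1-\gamma},\quad h=\sqrt{\alpha\gamma},\quad\mu=\frac{\varepsilon^4\gamma}{1+L}.$$

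Assume (A3) and, for some $n_0\geqslant1$,

$$h\leqslant\mu,\qquad1-a_n\leqslant\mu h,\qquad|\alpha_n/\alpha-1|\leqslant\mu\qquad(n\geqslant n_0).\tag{4.4}$$

In particular, $\tau=O(\varepsilon)$ and $h\leqslant\varepsilon^3\tau$.

The *state* at time $n$ is $(x_n,u_n)$, where $u_n=(x_n-x_{n-1})/h$. For $(x,u)\in\mathbb C^2$ let $P_\pm=(x\mp iu)/2$, and define

$$\begin{aligned}E&=|P_+|^2+|P_-|^2=\tfrac12(|x|^2+|u|^2),\qquad J=|P_+|^2-|P_-|^2,\\ W&=2e^{-i\pi/4}P_+P_-=\tfrac12e^{-i\pi/4}(x^2+u^2).\end{aligned}$$

Then $E^2=J^2+|W|^2$. For $x\in B$ define also

$$S=\operatorname{Re}x-\tau k(\operatorname{Im}x),\qquad\Phi=\tfrac12|u|^2+f(x)-f(0)+\lambda\operatorname{Im}x+\lambda|S|.$$

By (4.3), $\Phi=E+O(\varepsilon)$. A subscript $n$ denotes evaluation at $(x_n,u_n)$. Let

$$K=\Big\{(x,u):\ |x|,|u|\leqslant4,\ \ J\geqslant0,\ \ 1\leqslant\Phi\leqslant9,\ \ |\operatorname{Re}W|\leqslant\tfrac1{10},\ \ |\operatorname{Im}W|\leqslant\tfrac1{10}\Big\}.$$

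With $(x,u)\in K$ we associate the ellipse

$$X(t)=x\cos t+u\sin t=P_+e^{it}+P_-e^{-it}.$$

Both $|X|^2$ and $|\dot X|^2$ lie in $[E-|W|,E+|W|]$. Hence, for small $\varepsilon$,

$$J\geqslant0.9,\qquad|X(t)|^2,\ |\dot X(t)|^2\in[\Phi-0.2,\ \Phi+0.2].\tag{4.5}$$

Since $\operatorname{Im}(\bar X\dot X)=J>0$, the ellipse is traversed counterclockwise. It meets the imaginary axis at two points $\pm iy$, where $y>0$.

**Lemma 4.6.** *Let $\varepsilon$ be small and $N=\lceil2\pi/h\rceil$. Suppose that $(x_n,u_n)\in K$ for some $n\geqslant n_0$, and let $X$ and $y$ be associated with this state. Then*

$$x_{n+j}=X(jh)+O(\varepsilon),\qquad u_{n+j}=\dot X(jh)+O(\varepsilon)\qquad(0\leqslant j\leqslant N),\tag{4.6}$$

$$\big|W_{n+N}-W_n-3\pi\varepsilon J_n\overline{W_n}\big|\leqslant\pi\varepsilon/10,\tag{4.7}$$

$$\Phi_{n+N}-\Phi_n=2\lambda\tau\big(k(-y)-k(y)+O(\varepsilon)\big).\tag{4.8}$$

*Proof.* We write $j$ for the index $n+j$.

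*Step 1. The recursion.* For $z\in B$ we have $|z-\gamma\nabla f(z)|\leqslant6$. Since $M\geqslant7$, the soft thresholding formula gives

$$z-Tz=\gamma\big(\nabla f(z)+\lambda(\sigma(z)+i)\big),\tag{4.9}$$

where $\sigma(z)$ is the truncation of $\operatorname{Re}(z-\gamma\nabla f(z))/(\gamma\lambda)$ to $[-1,1]$.

Suppose that $|x_j|,|u_j|\leqslant4$. Then $z_j\in B$ and $|\nabla f(z_j)-\nabla f(x_j)|\leqslant4Lh\leqslant4\varepsilon^4\gamma$. Put $\sigma_j=\sigma(z_j)$. By (3.1) and (4.4),

$$u_{j+1}=u_j-h\big(\nabla f(x_j)+\lambda(\sigma_j+i)\big)+O(\varepsilon^4\gamma h),\qquad x_{j+1}=x_j+hu_{j+1}.\tag{4.10}$$

By (4.3), this implies

$$u_{j+1}=u_j-h\big(x_j+\varepsilon\nabla p(x_j)\big)+O(\varepsilon^2h),\qquad x_{j+1}=x_j+hu_j+O(\varepsilon^2h).\tag{4.11}$$

Therefore $\Delta_j=|x_j-X(jh)|+|u_j-\dot X(jh)|$ satisfies $\Delta_0=0$ and $\Delta_{j+1}\leqslant(1+h)\Delta_j+O(\varepsilon h)$. By (4.5), $|X|,|\dot X|<3.1$. Induction now gives $\Delta_j=O(\varepsilon)$ and $|x_j|,|u_j|\leqslant4$ for all $j\leqslant N$. This proves (4.6).

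*Step 2. The change of $W$.* By (4.11),

$$W_{j+1}-W_j=-\varepsilon he^{-i\pi/4}u_j\nabla p(x_j)+O(\varepsilon^2h),$$

where the products are complex products. Summing and using (4.6), we get

$$W_N-W_0=-\varepsilon e^{-i\pi/4}\int_0^{2\pi}\dot X\,\nabla p(X)\,dt+O(\varepsilon^2).$$

Since $X(t+\pi)=-X(t)$, we may replace $p$ by $p_e$ in the integral. By (P1), replacing $\nabla p_e(X)$ by $-\bar X^3$ then changes the integral by at most $8\pi/100$. Finally, expansion in powers of $e^{it}$ gives

$$e^{-i\pi/4}\int_0^{2\pi}\dot X\bar X^3\,dt=6\pi i\,e^{-i\pi/4}\big(|P_+|^2-|P_-|^2\big)\overline{P_+P_-}=3\pi J_0\overline{W_0}.$$

This proves (4.7).

*Step 3. The change of $\Phi$.* We have

$$\begin{aligned}\tfrac12|u_{j+1}|^2-\tfrac12|u_j|^2&=\langle u_{j+1},u_{j+1}-u_j\rangle+O(h^2),\\ f(x_{j+1})-f(x_j)&=\langle\nabla f(x_j),x_{j+1}-x_j\rangle+O(Lh^2).\end{aligned}$$

Both errors are $O(\varepsilon^4\gamma h)$. Put $k_j=k(\operatorname{Im}x_j)$, so that $\operatorname{Re}x_j=S_j+\tau k_j$. Using (4.10) and summing, we obtain

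$$\Phi_N-\Phi_0=\lambda\Sigma_1-\lambda\tau\Sigma_2+O(\varepsilon^4\gamma),\tag{4.12}$$

where

$$\Sigma_1=\sum_{j=0}^{N-1}\big(|S_{j+1}|-|S_j|-\sigma_j(S_{j+1}-S_j)\big),\qquad\Sigma_2=\sum_{j=0}^{N-1}\sigma_j(k_{j+1}-k_j).$$

We first determine $\sigma_j$. Note that $\operatorname{Re}\nabla p(x_j)-k_j=O(|\operatorname{Re}x_j|)=O(|S_j|+\tau)$. Hence (4.3) gives

$$\begin{aligned}\frac{\operatorname{Re}(z_j-\gamma\nabla f(z_j))}{1-\gamma}&=\operatorname{Re}x_j-\tau\operatorname{Re}\nabla p(x_j)+O(\varepsilon\tau)\\&=S_j+O(\tau|S_j|)+O(\varepsilon\tau).\end{aligned}$$

Moreover, $\gamma\lambda/(1-\gamma)=\varepsilon\tau$ and $S_{j+1}-S_j=O(h)$. So there is a constant $C\geqslant1$, depending only on $p$ and $\bar\gamma$, such that

$$|S_j|>C\varepsilon\tau\quad\Longrightarrow\quad\sigma_j=\operatorname{sgn}S_j=\operatorname{sgn}S_{j+1}.\tag{4.13}$$

Next we count the remaining indices. By (4.6),

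$$S_j=\operatorname{Re}X(jh)+O(\varepsilon),\qquad S_{j+1}-S_j=h\big(\operatorname{Re}\dot X(jh)+O(\varepsilon)\big).$$

The quantity $(\operatorname{Re}X)^2+(\operatorname{Re}\dot X)^2$ is constant. It is at least $0.8$ by (4.5), because the ellipse meets the real axis. Thus $\{t\in[0,2\pi]:|\operatorname{Re}X(t)|\leqslant1/2\}$ consists of at most three intervals, on each of which $|\operatorname{Re}\dot X|>0.7$. While $jh$ runs through such an interval, $S_j$ is monotone with steps of size at least $h/2$.

Consequently, only $O(\varepsilon\tau/h)$ indices satisfy $|S_j|\leqslant C\varepsilon\tau$. Each contributes $O(h)$ to $\Sigma_1$, and the other indices contribute zero by (4.13). Hence $\Sigma_1=O(\varepsilon\tau)$.

In the same way, $\sigma_j=\operatorname{sgn}\operatorname{Re}X(jh)$ for all but $O(\varepsilon/h)$ indices. Since $k\in C^2$, it follows that

$$\Sigma_2=\int_0^{2\pi}\operatorname{sgn}(\operatorname{Re}X)\,\frac d{dt}k(\operatorname{Im}X)\,dt+O(\varepsilon)=2\big(k(y)-k(-y)\big)+O(\varepsilon).$$

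The last equality holds because $X$ runs from $-iy$ to $iy$ in the right half-plane and returns in the left half-plane. Since $\varepsilon^4\gamma\leqslant\varepsilon\lambda\tau$, (4.12) yields (4.8). □

**Lemma 4.7.** *For small $\varepsilon$ there is a state at time $n_0$ such that $0.8\leqslant|x_n|\leqslant4$ for all $n\geqslant n_0$.*

*Proof.* Suppose that $(x_n,u_n)\in K$, and consider the state at time $n+N$. By (4.6), it differs from $(x_n,u_n)$ by $O(\varepsilon)$. By (4.5), it still satisfies $|x|,|u|\leqslant4$ and $J\geqslant0$.

If $\Phi_n\in[1,2]$, then $y\in[1/2,3/2]$ by (4.5), so $\Phi$ increases by (4.8) and (P2). If $\Phi_n\in[8,9]$, then $y\in[5/2,7/2]$, so $\Phi$ decreases. The change of $\Phi$ is always $O(\varepsilon)$. Hence $\Phi_{n+N}\in[1,9]$.

Next, $3\pi J_n/20>\pi/10$ by (4.5). Thus (4.7) shows that $|\operatorname{Im}W|$ decreases if $|\operatorname{Im}W_n|\geqslant1/20$. The change of $W$ is $O(\varepsilon)$, so $|\operatorname{Im}W_{n+N}|\leqslant1/10$ in all cases. Applying (4.7) also to the real part, we arrive at two facts:

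(a) the state at time $n+N$ lies in $K$ unless $|\operatorname{Re}W_{n+N}|>1/10$;

(b) if $\pm\operatorname{Re}W_n=1/10$, then $\pm\operatorname{Re}W_{n+N}>1/10$, with the same sign.

For $r\in[-1/10,1/10]$, start at time $n_0$ from the state with $P_+=2$ and $P_-=e^{i\pi/4}r/4$. It has $W=r$ and $E=4+r^2/16$, and it lies in $K$. Observe its orbit at the times $n_0+sN$, $s=0,1,2,\dots$. Let $I_\pm$ be the set of $r$ for which the observed orbit leaves $K$ and has $\pm\operatorname{Re}W>1/10$ at its first exit. These two sets are disjoint, and $\pm1/10\in I_\pm$ by (b).

Let $r\in I_+$, with first exit at step $s$. By (b), $\operatorname{Re}W>-1/10$ at all earlier steps. These strict inequalities, and the inequality $\operatorname{Re}W>1/10$ at step $s$, persist for nearby $r$ by continuity. By (a), such nearby values belong to $I_+$. So $I_+$ is relatively open, and likewise $I_-$.

An interval is connected, so some $r$ lies in neither set. By (a), its observed orbit never leaves $K$. The assertion follows from (4.5) and (4.6). □

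**Theorem 4.8.** *Let $\ell$ be a non-quadratic loss and let $\kappa\in(0,1)$. There exist a solvable problem (1.2) with $d=2$ and a constant $c\in(0,1)$ with the following property. Let $0<\gamma\leqslant\kappa/L$, and let the parameters satisfy (A3), $a_n>0$ for all $n$, $\alpha_n\to\alpha$, and*

$$0<\alpha\leqslant c\gamma L,\qquad\limsup_{n\to\infty}(1-a_n)^2\leqslant c(\gamma L)^3\alpha.\tag{4.14}$$

*Then there are $x_0,x_1\in\mathbb R^2$ for which Algorithm 4.1 generates a bounded sequence with*

$$\liminf_{n\to\infty}\|x_n-Tx_n\|>0,\qquad\liminf_{n\to\infty}\Psi(x_n)>\min\Psi.$$

*In particular, this sequence does not converge. If $\ell$ is regular, the problem can be chosen with all $G_j=0$.*

*Proof.* Take $M$ and $p$ from Lemma 4.5, and put $\bar\gamma=(1+\kappa)/2$. Fix a small $\varepsilon$, take $f$ as in (4.2)-(4.3), and let $g(x)=\varepsilon^2\|x+iM\|_1$.

It suffices to treat this pair. Indeed, use $x+iM$ as the variable, multiply $f$ and $g$ by a common denominator of the weights, and divide $\gamma$ by it. This gives a problem (1.2) with repeated samples. The iterates are only translated, and $\gamma L$ is unchanged.

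By (4.3),

$$\Psi(x)-\Psi(0)=\tfrac12|x|^2+O(\varepsilon)\quad\text{on }B.\tag{4.15}$$

So the convex function $\Psi$ has a minimizer in the interior of $B$. Also $L\geqslant|\nabla f(1)-\nabla f(0)|=1+O(\varepsilon)$, so $\gamma\leqslant\kappa/L\leqslant\bar\gamma$. Put

$$c=\frac{\varepsilon^8}{2(1+L)^5}.$$

Then (4.14) gives $h^2\leqslant cL\gamma^2\leqslant\mu^2$ and $\limsup_n(1-a_n)^2\leqslant\mu^2h^2/2$. Hence (4.4) holds for some $n_0$.

Lemma 4.7 provides $x_{n_0-1}$ and $x_{n_0}$ such that $0.8\leqslant|x_n|\leqslant4$ for all $n\geqslant n_0$. For these $n$, (4.9) and (4.15) give

$$|x_n-Tx_n|\geqslant\gamma/2,\qquad\Psi(x_n)\geqslant\min\Psi+1/4.$$

By (3.1), a limit of $\{x_n\}$ would be a fixed point of $T$. So the sequence does not converge.

It remains to extend the orbit backwards. Given $x_n$, consider

$$R(v)=(1-\alpha_n)(x_n+\delta_nv)+\alpha_nT(x_n+\theta_nv).$$

The mapping $T-(I-\gamma\nabla f)$ is bounded, so for some constant $C_n$,

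$$\langle R(v),v\rangle\geqslant(1-\gamma L)a_n|v|^2-C_n|v|.$$

By Lemma 2.4, there is $v$ with $R(v)=x_{n+1}$, and we set $x_{n-1}=x_n-v$. Doing this for $n=n_0-1,\dots,1$ gives the initial points. □

**Remark 4.9.**

(1) The problem does not depend on $\gamma$ or on the parameter sequences. Only the initial points do.

(2) Inequality (4.3) persists under small changes of the data. Thus the conclusion holds for a nonempty open set of data, with $c$ depending on the data.

(3) The initial points are found by shooting. We do not claim that they form a set of positive measure, or that $x_0=x_1$. We have not estimated $c$ or the number of samples, and the vectors $F_j$ are not required to be outputs of a particular hidden layer.

## 5. Some applications

In this section $\kappa\in(0,1)$ is fixed. A *constant triple* means constant parameters $(\alpha,\delta,\theta)$ with $0<\alpha<1$, $0\leqslant\delta\leqslant\theta\leqslant1$, and $\delta<1$.

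### 5.1. The range of the relaxation parameter

**Corollary 5.1.** *Let $\ell$ be a non-quadratic loss, take the problem and the constant $c$ of Theorem 4.8, and let $0<\gamma\leqslant\kappa/L$. For a constant triple, Algorithm 4.1*

*(i) converges from all initial points if $\alpha<(1-\delta)^2/3$;*

*(ii) fails to converge from some initial points if (1.4) holds;*

*(iii) converges from all initial points if $\alpha\geqslant\gamma L$.*

*Proof.* Part (i) follows from [19, Theorem 4.5], and part (iii) from Theorem 4.3. Under (1.4) we have $\delta>0$. Since $a_n\geqslant\delta$, Theorem 4.8 gives (ii). □

For fixed $\gamma$ and $\delta$ close to $1$, the interval (1.4) is nonempty. So the order $(1-\delta)^2$ in (C2) is optimal on this single problem, and the set of $\alpha$ that guarantee convergence is disconnected. Since $c$ is independent of $\gamma$, the bound in (iii) cannot be replaced, uniformly in $\delta$, by one that is $o(\gamma L)$ as $\gamma\to0$. We do not claim that the power of $\gamma L$ on the left of (1.4) is optimal.

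### 5.2. A characterization of quadratic losses

Call a constant triple *safe for $\ell$* if Algorithm 4.1 converges for every solvable problem (1.2) with loss $\ell$, every $\gamma>0$ with $\gamma L\leqslant\kappa$, and all initial points.

**Theorem 5.2.** *For a loss $\ell$ the following are equivalent:*

*(i) $\ell$ is quadratic;*

*(ii) every constant triple is safe for $\ell$;*

*(iii) there is a sequence of triples, each safe for $\ell$, along which $\alpha\to0$ and $\alpha/(1-\delta)^2\to\infty$.*

*Proof.* Theorem 4.3 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that $\ell$ is not quadratic. Take the problem of Theorem 4.8 with $\gamma=\kappa/L$. Any sequence of triples with $\alpha\to0$ and $\alpha/(1-\delta)^2\to\infty$ eventually satisfies (1.4). By Corollary 5.1, (iii) fails. □

### 5.3. Logistic regression

Let $\phi_j\in\mathbb R^d$ be feature vectors with labels $t_j\in\{0,1\}$. The total binary cross-entropy of the predictions $(1+e^{-\langle\phi_j,x\rangle})^{-1}$ is the function $f$ in (1.2) with

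$$\ell(t)=\log(1+e^{-t}),\qquad F_j=(2t_j-1)\phi_j,\qquad G_j=0.$$

**Corollary 5.3.** *There are an $\ell_1$-regularized logistic regression problem with two features and a constant $c>0$ for which the conclusions of Theorem 4.8 and Corollary 5.1 hold. In particular, let $0<\gamma\leqslant\kappa/L$ and*

$$\theta_n=\delta_n=\frac n{n+3},\qquad\alpha_n=\alpha\in(0,c\gamma L].$$

*Then some initial points $x_0,x_1$ give $\liminf_n\Psi(x_n)>\min\Psi$.*

*Proof.* The logistic loss is smooth and non-quadratic, with $\ell'(0)=-1/2$ and $\ell''(0)=1/4$. So it is regular. For the displayed parameters, $a_n=n/(n+3)$ is positive and tends to $1$, so (4.14) holds. □

With $\alpha_n=1$, these inertial parameters give a version of FISTA, whose objective error is $O(n^{-2})$ [6, 8]. Thus under-relaxation alone can destroy the convergence of its objective values.

## 6. Conclusions

We determined for which losses the restriction $\alpha=O((1-\delta)^2)$ of [19] can be removed on $\ell_1$-regularized problems with $\gamma L\leqslant\kappa<1$. It can be removed for quadratic losses, including the one used for training in [19]. For every other convex loss with Lipschitz derivative, including the cross-entropy, its order is optimal on a single problem in the plane. For all losses there is a second range of convergence, $\gamma L\leqslant\alpha<1$.

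## References

[1] F. Alvarez, *Weak convergence of a relaxed and inertial hybrid projection-proximal point algorithm for maximal monotone operators in Hilbert space*, SIAM J. Optim., **14** (2004), 773–782.

[2] F. Alvarez, H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal., **9** (2001), 3–11.

[3] A. S. Antipin, *Minimization of convex functions on convex sets by means of differential equations*, Differ. Equ., **30** (1994), 1365–1375.

[4] H. Attouch, A. Cabot, *Convergence rate of a relaxed inertial proximal algorithm for convex minimization*, Optimization, **69** (2020), 1281–1312.

[5] H. H. Bauschke, P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed., Springer, Cham, (2017).

[6] A. Beck, M. Teboulle, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., **2** (2009), 183–202.

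[7] R. I. Boţ, E. R. Csetnek, *Second order forward-backward dynamical systems for monotone inclusion problems*, SIAM J. Control Optim., **54** (2016), 1423–1443.

[8] A. Chambolle, C. Dossal, *On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm"*, J. Optim. Theory Appl., **166** (2015), 968–982.

[9] D. Cortild, J. Peypouquet, *Krasnoselskii-Mann iterations: inertia, perturbations and approximation*, J. Optim. Theory Appl., (2025), doi:10.1007/s10957-024-02600-5.

[10] I. Daubechies, M. Defrise, C. De Mol, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math., **57** (2004), 1413–1457.

[11] Q.-L. Dong, Y. J. Cho, T. M. Rassias, *General inertial Mann algorithms and their convergence analysis for nonexpansive mappings*, In: Applications of nonlinear analysis, Springer, Cham, (2018), 175–191.

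[12] B. Goujaud, A. Taylor, A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291, (2023).

[13] C. Izuchukwu, Y. Shehu, *Inertial reflected Krasnosel'skiĭ-Mann iteration with applications to monotone inclusion problems*, Optimization, **74** (2025), 683–707.

[14] P. R. Johnstone, P. Moulin, *Local and global convergence of a general inertial proximal splitting scheme*, arXiv:1602.02726, (2016).

[15] L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim., **26** (2016), 57–95.

[16] P.-E. Maingé, *Convergence theorems for inertial KM-type algorithms*, J. Comput. Appl. Math., **219** (2008), 223–236.

[17] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73** (1967), 591–597.

[18] J. A. Sanders, F. Verhulst, J. Murdock, *Averaging methods in nonlinear dynamical systems*, 2nd ed., Springer, New York, (2007).

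[19] P. Sunthrayuth, K. Muangchoo, W. Nithiarayaphaks, I. Siramaneerat, *Fixed point iterative algorithm with double inertial steps for solving data classification problems*, J. Math. Computer Sci., **41** (2026), 58–81.

[20] T. Ważewski, *Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires*, Ann. Soc. Polon. Math., **20** (1947), 279–313.
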